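# Trap-Free Cost Weights for Performance-Constrained Tuning of Linear MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tuners that keep the performance of Model Predictive Control (MPC) above a threshold promise only the best cost weights reachable from their initial seed. We ask when these are the best weights overall, and answer the question for linear-quadratic MPC. Our main result holds for every prediction model and every finite horizon. It shows that the cone of stage costs with a state-input cross term is diffeomorphic, through explicit rational maps, to the product of the space of feedback gains and two convex cones. For a linear plant with quadratic performance, every nonempty safe set is therefore contractible and every stationary point is globally optimal, however wrong the model is. The cross term is essential. If only the state and input weights are tuned and the model is exact, safe sets are connected at horizons one and infinity. At every horizon in between, they can have arbitrarily many components, each arbitrarily far from optimal.

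## I. Introduction

The behavior of an MPC is largely determined by its cost weights, which are usually chosen through closed-loop experiments. Since poor weights waste these experiments, it is attractive to require acceptable performance throughout the tuning process. The COAt-MPC algorithm of Gassol Puigjaner et al. [1] does so by growing a set of certified weights around a seed. It returns a nearly optimal element of the set of weights that can be reached in this way.

This guarantee leaves open whether the performance constraint can cut the seed off from the best weights. For an arbitrary performance function it certainly can. However, the parameters in [1] are the weights of an optimal control problem, which act on the plant only through the solution of that problem. The shape of the safe set therefore depends on the horizon, on the model, and on which weights are made tunable.

To understand this dependence, we study the formulation of [1] with a linear model, a quadratic stage cost and inactive state and input constraints. We introduce *horizon reduction*, a transformation of the stage cost that shortens the horizon by one step without changing the controller, and find coordinates in which it is invertible. Iterating it turns the MPC gain into a global coordinate on the space of weights. It follows that the reachable optimum is the global one, on a compact tuning domain that can be written down without knowing the plant.

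Finally, we examine the common practice of tuning only $Q$ and $R$. With an exact model, we prove that such weights reproduce the optimal controller at every horizon, and yet a safe tuner may be unable to reach them. We determine exactly which combinations of horizon, model error and cross term allow this failure.

## II. Related works

Safe Bayesian optimization [1]–[3] measures optimality against a reachable set and makes no claim about the rest of the domain. Unconstrained Bayesian optimization has been applied to the weights of the linear-quadratic regulator (LQR) [4]. Gradient-based MPC tuning is known to converge to critical points [5], and its convergence has recently been studied under model uncertainty [6].

Much more is known when the decision variable is the feedback gain. The LQR cost then has compact sublevel sets and a single stationary point [7], [8], although structural constraints can disconnect the stabilizing gains [9]. Bhandari and Russo [10] explain such benign landscapes through policy iteration, and we use their idea for horizon one.

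Inverse optimal control asks which gains can be produced by some cost. The cost $\|u+Kx\|^2$ is the classical way to produce the gain $K$ [11], [12]. Controller matching for MPC was developed in [13]. Zanon and Bemporad [14] proved that every gain stabilizing the model is produced by a positive definite stage cost with a cross term and a Riccati terminal cost. Gros and Zanon [15] showed that a modified cost can compensate for a wrong model, and identifiability of receding-horizon costs is studied in [16].

Our construction has two classical ingredients. Adding a telescoping term to a stage cost is known as reward shaping [17] or cost rotation [18]. Propagating the increments of a Riccati recursion is the idea behind the Chandrasekhar equations [19].

In summary, earlier works guarantee reachable or stationary solutions, analyze gains rather than weights, or show that good weights exist. To our knowledge, none determines whether good weights can be reached from a given seed. We do so by describing all weights that produce a given gain, together with their dependence on that gain.

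## III. Problem statement

We write $\|v\|_M^2=v^\top Mv$. For a state $x\in\mathbb R^n$ and inputs $u_i\in\mathbb R^m$, the MPC solves

$$
\min_{u_{0:N}}\ \sum_{i=0}^{N}\ell(x_i,u_i)\quad\text{s.t.}\quad x_0=x,\quad x_{i+1}=Ax_i+Bu_i, \tag{1}
$$

where

$$
\ell(x,u)=\begin{bmatrix}x\\u\end{bmatrix}^{\top}\theta\begin{bmatrix}x\\u\end{bmatrix},\qquad
\theta=\begin{bmatrix}Q&S^\top\\S&R\end{bmatrix}.
$$

As in [1], there is no separate terminal cost. We consider three families of weights:

$$
\Theta=\{\theta\succeq0:R\succ0\},\qquad \Theta_+=\{\theta\succ0\},\qquad \Theta_0=\{\theta\succ0:S=0\}.
$$

For $\theta\in\Theta$ and $N\ge1$, the first optimal input is $u_0=-K_N(\theta)x$. For $N=\infty$, we assume that $(A,B)$ is stabilizable and $\theta\succ0$, and let $K_\infty(\theta)$ be the LQR gain of the model. This case also covers a finite horizon with the Riccati terminal cost.

The controller is run on a plant that may differ from the model.

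**Assumption 1 (Plant and performance).** The plant is $x_{t+1}=A_*x_t+B_*u_t$, with $(A_*,B_*)$ stabilizable and $\mathbb E[x_0x_0^\top]=\Sigma\succ0$. The feedback $u_t=-Kx_t$ incurs the cost

$$
\mathcal J(K)=\mathbb E\sum_{t\ge0}\big(\|x_t\|_{Q_*}^2+\|u_t\|_{R_*}^2\big),\qquad Q_*,R_*\succ0 .
$$

We denote the optimal gain, Riccati matrix and cost by $K_*$, $P_*$ and $J_*$, and set $J(\theta)=\mathcal J(K_N(\theta))$. The model is *exact* if $(A,B)=(A_*,B_*)$.

**Objective.** For a family of weights and a finite threshold $c$, the *safe set* consists of the weights in the family with $J(\theta)\le c$. A *trap* is a connected component of the safe set on which the infimum of $J$ exceeds its infimum over the whole family. We want to know when traps exist.

## IV. Background

We first explain why traps limit safe tuners, and then recall what is known about $\mathcal J$.

### A. Safe exploration

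To match the notation of [1], set $q=-\min\{J,2c\}$ and $\tau=-c$. The cap keeps $q$ finite for destabilizing weights. Let $q$ be $L$-Lipschitz in the Frobenius norm on a convex set containing a finite domain $D$, and let $\theta_0\in D$ be a safe seed. The reachable set $\mathcal S^{q,\epsilon}$ consists of the points of $D$ obtained from $\theta_0$ by steps $\theta'\to\theta$ with

$$
q(\theta')-L\|\theta-\theta'\|_F-\epsilon\ge\tau . \tag{2}
$$

Under its kernel and noise assumptions, Theorem 1 of [1] states that, with probability at least $1-\delta$, COAt-MPC evaluates only safe weights and finds $\theta^g$ with

$$
q(\theta^g)\ge\max_{\theta\in\mathcal S^{q,\epsilon}}q(\theta)-\epsilon . \tag{3}
$$

By (2), the whole segment from $\theta'$ to $\theta$ is safe. The same holds when $q-\epsilon$ is replaced by a valid lower confidence bound, as it is in the algorithm. A tuner that starts in a trap thus stays there, regardless of the grid and the number of experiments.

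### B. The cost as a function of the gain

Under Assumption 1, $\mathcal J$ is finite exactly on the open set of stabilizing gains and is analytic there. Its sublevel sets are compact. Its only stationary point is $K_*$, where the Hessian is positive definite [8, Sec. 3.4].

The Morse lemma and the gradient flow [20, Lemma 2.2 and Theorem 3.1] then give two facts:

- **(F1)** For $c>J_*$, the set $\{\mathcal J\le c\}$ is diffeomorphic to a closed ball.
- **(F2)** Every stabilizing gain is joined to $K_*$ by a path along which $\mathcal J$ does not increase.

## V. Horizon reduction

In this section we construct the change of coordinates. Its properties are stated in Section VI.

**Intuition.** Write $x^+=Ax+Bu$, and let $\Delta(x)=\min_u\ell(x,u)$ be the part of the stage cost that the current input cannot avoid. Charging this part one step earlier gives the stage cost $\ell(x,u)-\Delta(x)+\Delta(x^+)$. This cost produces the same controller with a horizon that is shorter by one. After $N$ such steps the controller is greedy, and its gain can be read off the cost.

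This operation is not invertible on quadratic forms, because it loses information whenever the closed-loop matrix of the model is singular. Such weights cannot be ignored, since they typically form a hypersurface that a tuner may have to cross. The key observation is that after $j$ steps the unavoidable part factors through the $j$-th power of the current closed-loop matrix. Keeping track of the remaining factor restores invertibility.

**Coordinates.** Define

$$
\mathcal Z=\{(K,H,Y):K\in\mathbb R^{m\times n},\ H\succ0,\ Y\succeq0\},
$$

where $H$ is $m\times m$ and $Y$ is $n\times n$. We write $F=A-BK$ and $F'=A-BK'$. After $j$ steps, a triple represents the stage cost $\|u+Kx\|_H^2+\|F^jx\|_Y^2$. Step $j$ should therefore relate two triples by the following identity in $(x,u)$:

$$
\|u+Kx\|_H^2+\|F^jx^+\|_Y^2=\|u+K'x\|_{H'}^2+\|F'^{\,j+1}x\|_{Y'}^2 . \tag{4}
$$

Algorithms 1 and 2 solve (4) in the two directions.

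> **Algorithm 1** Reduction step $\mathcal T_j$
>
> 1. **Input:** $(K,H,Y)$
> 2. $C\leftarrow F^jB,\quad H'\leftarrow H+C^\top YC,\quad G\leftarrow H'^{-1}C^\top Y$
> 3. $K'\leftarrow K+GF^{j+1}$
> 4. $T\leftarrow I-\sum_{i=0}^{j}F'^{\,j-i}BGF^i$
> 5. $Y'\leftarrow T^{-\top}(Y-YCG)T^{-1}$
> 6. **Return:** $(K',H',Y')$

> **Algorithm 2** Inverse step $\mathcal U_j$
>
> 1. **Input:** $(K',H',Y')$
> 2. $C'\leftarrow F'^{\,j}B,\quad \bar H\leftarrow H'+C'^\top Y'C',\quad E\leftarrow H'^{-1}C'^\top Y'$
> 3. $K\leftarrow K'-EF'^{\,j+1},\quad H\leftarrow H'\bar H^{-1}H'$
> 4. $T'\leftarrow I+\sum_{i=0}^{j-1}F^{j-1-i}BEF'^{\,i+1}$
> 5. $\bar Y\leftarrow Y'-Y'C'\bar H^{-1}C'^\top Y',\quad Y\leftarrow T'^{-\top}\bar YT'^{-1}$
> 6. **Return:** $(K,H,Y)$

Completing the square in $\ell$ gives the initial triple $\Phi_0(\theta)=(R^{-1}S,\ R,\ Q-S^\top R^{-1}S)$. We define

$$
\Phi_N=\mathcal T_{N-1}\circ\cdots\circ\mathcal T_0\circ\Phi_0 .
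$$

## VI. Theoretical analysis

Our main result requires no assumption on the model, not even stabilizability.

**Theorem 1.** *For every $(A,B)$ and every finite $N$, the map $\Phi_N:\Theta\to\mathcal Z$ is a bijection. Both $\Phi_N$ and its inverse are rational maps without poles on these sets. If $\Phi_N(\theta)=(K,H,Y)$, then $K=K_N(\theta)$, and $\theta\succ0$ if and only if $Y\succ0$. In particular,*

$$
\Phi_N:\ \Theta_+\ \longrightarrow\ \mathbb R^{m\times n}\times\{H\succ0\}\times\{Y\succ0\}
$$

*is a diffeomorphism whose first coordinate is the MPC gain.*

The proof is in Appendix A. The theorem parametrizes, without repetition, all stage costs that produce a prescribed gain. It also applies to any plant and any performance measure that depends only on the closed loop. In each case, the safe weights are the product of the safe gains with two convex cones, so the weights create no traps of their own.

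**Corollary 1.** *Let Assumption 1 hold, let $N$ be finite, and let the model be arbitrary. Then every nonempty safe set in $\Theta_+$ is contractible and contains weights of cost $J_*$. Every stationary point of $J$ in $\Theta_+$ has cost $J_*$.*

Indeed, in the coordinates $\Phi_N$ the cost is $\mathcal J(K)$, so the claims follow from Section IV-B.

We next turn this into a guarantee for COAt-MPC, which needs a bounded domain. Let the seed $\theta_0\in\Theta$ have input weight $R_0$, and let $P$ be the matrix of its $N$-stage optimal value function for the model. Set

$$
H_0=R_0+B^\top PB,\qquad \bar\theta_0=\theta_0+[A\ \ B]^\top P\,[A\ \ B],
$$

$$
\rho=\max\Big\{\operatorname{tr}\bar\theta_0,\ \Big(1+\frac{c}{\lambda_{\min}(R_*)\lambda_{\min}(\Sigma)}\Big)\operatorname{tr}H_0\Big\},
$$

and define the compact convex domain

$$
\Omega=\{\theta\succeq0:\ R\succeq R_0,\ \operatorname{tr}\theta\le\rho\}.
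$$

This definition does not involve $(A_*,B_*)$.

**Corollary 2.** *In the setting of Corollary 1, suppose that $J(\theta_0)<c$. Then $\theta_0$ is joined to weights of cost $J_*$ by a path in $\Omega$ along which $J$ does not increase.*

*Moreover, $q$ is Lipschitz on $\Omega$. Let $L$ be a Lipschitz constant, let $D\subset\Omega$ contain $\theta_0$, and let every point of $\Omega$ be within distance $h$ of $D$. If $\epsilon+4Lh\le c-J(\theta_0)$, then every $\theta^g$ satisfying (3) obeys*

$$
J(\theta^g)\le J_*+\epsilon+Lh .
$$

The proof is in Appendix B. The benchmark in (3) is thus replaced by the optimal cost of the true plant. Any threshold strictly above the cost of the seed suffices, provided the grid is fine enough and $\epsilon$ is small enough.

We now remove the cross term. With an exact model, this does not affect the optimal value.

**Proposition 1.** *Let Assumption 1 hold with an exact model. For every finite $N\ge1$, there is a $Q$ with $Q_*\preceq Q\preceq P_*$ such that $K_N(\operatorname{diag}(Q,R_*))=K_*$.*

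Tuning the state weight therefore compensates exactly for a short horizon and a missing terminal cost. Nevertheless, the optimal weights can be out of reach.

**Theorem 2.** *Let $2\le N<\infty$, $r\ge1$ and $\Gamma>1$. There exist a single-input problem satisfying Assumption 1, with an exact model and at most $2r+1$ states, and a threshold $c$, for which the safe set in $\Theta_0$ has $r$ distinct traps with the following properties:*

1. *each contains a seed with $J\le c/\Gamma$;*
2. *on each, $J\ge\Gamma J_*$.*

*For $r=1$, a single two-state problem and a single threshold serve for all even horizons.*

Both proofs are in Appendix C. In the experiments of [1], the threshold is a fixed multiple of the seed's performance. Theorem 2 shows that no multiple is sufficient for all problems, even when every entry of $Q$ and $R$ is tuned. The traps also persist for arbitrarily long horizons.

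The last result completes the picture.

**Theorem 3.** *Under Assumption 1, traps occur as shown in Table I. "Never" means that every nonempty safe set of every problem is path connected. "Possible" means that some problem has a trap.*

**Table I.** Existence of traps.

| Tuned weights | Model | $N=1$ | Each $2\le N<\infty$ | $N=\infty$ |
|---|---|---|---|---|
| $Q,S,R$ ($\Theta_+$) | exact | never | never | never |
| $Q,S,R$ ($\Theta_+$) | arbitrary | never | never | possible |
| $Q,R$ ($\Theta_0$) | exact | never | possible | never |
| $Q,R$ ($\Theta_0$) | arbitrary | possible | possible | possible |

The proof is in Appendix D. Among these designs, the only one that is free of traps for all models has a cross term and a finite horizon.

## VII. Illustrative example

The mechanism behind Theorem 2 can be checked by hand. Let $z^+=2z+u$ track the reference $w^+=-\tfrac34w$, with an exact model and $N=2$. The initial error $z_0-w_0$ and the initial reference are uncorrelated and centered, with variances $1$ and $\sigma^2$. For simplicity, we count only the sum of squared tracking errors, whose optimal value is $1$.

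For $S=0$, only $s=Q_{zz}/R$ and $b=Q_{zw}/R$ affect the controller. The closed loop is $z^+=\phi z+fw$, with

$$
\phi=\frac{2(1+s)}{s^2+6s+1},\qquad f=\frac{3b\,(2s-1)}{8(s^2+6s+1)} .
$$

The reference does not excite the error when $f=-\tfrac34-\phi$, and the cost is then $1/(1-\phi^2)$. The seed $s=\tfrac13$, $b=40$ has this property, with $\phi=\tfrac67$ and cost $49/13$.

At $s=\tfrac12$, the two predicted reference values cancel, and $f=0$ for every $b$. The cost there exceeds $2\sigma^2$. For large $\sigma$, a safe tuner is therefore confined to $s<\tfrac12$, where the cost exceeds $289/145\approx1.99$. The trapped weights are unusual, since $b$ has the opposite sign to that of a conventional tracking cost, but they stabilize the plant and track the reference.

With a cross term, the tuner can escape. Letting $Y\to0$ in the coordinates $\Phi_2$ deforms the seed into $\tfrac73\big(u+\tfrac87z+\tfrac{45}{28}w\big)^2$ without changing the controller. From there, $\phi$ can be lowered to $0$ with $f=-\tfrac34-\phi$, and the cost decreases to $1$.

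## VIII. Conclusions

We showed that the stage costs of a finite-horizon linear-quadratic MPC form a product of the feedback gains with two convex cones. A performance constraint therefore cannot separate a seed from the global optimum, even under model error. Dropping the cross term destroys this property, as does a Riccati terminal cost computed from a wrong model.

Our results do not cover active constraints or nonlinear prediction models, such as the contouring controller of [1], and they do not remove the exponential size of the grid. The case of an independently tuned terminal weight also remains open.

## Appendix

### A. Auxiliary lemmas and proof of Theorem 1

The first lemma shows that the matrices $T$ and $T'$ are invertible even when $F$ is singular.

**Lemma 1.** *Let $X,U\in\mathbb R^{n\times n}$, $\tilde X=X+UX^{j+1}$ and $0\le p\le j+1$. The matrix*

$$
T_p=I+\sum_{i=0}^{p-1}\tilde X^{\,p-1-i}\,U X^{\,j+1-p+i}
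$$

*satisfies $\tilde X^p=T_pX^p$ and $\det T_p=\det(I+UX^j)^p$.*

*Proof.* The first identity is the telescoping sum

$$
\tilde X^p-X^p=\sum_{i=0}^{p-1}\tilde X^{\,p-1-i}(\tilde X-X)X^i .
$$

Since $\tilde X=(I+UX^j)X$, taking determinants gives the second identity for invertible $X$. Both of its sides are polynomials in $(X,U)$, so it holds for all $X$. ∎

**Lemma 2.** *The maps $\mathcal T_j$ and $\mathcal U_j$ are rational in their input and in $A$, have no poles on $\mathcal Z$, and map $\mathcal Z$ into itself. For either map, the input and output satisfy (4). Furthermore, $Y\succ0$ if and only if $Y'\succ0$, and $F$ is invertible if and only if $F'$ is.*

*Proof.* For $\mathcal T_j$, we have $H'\succ0$ and $F'=F-BGF^{j+1}$. Also,

$$
\det(I-BGF^j)=\det(I-GC)=\det(H'^{-1}H)>0 .
$$

Thus $F'$ is invertible exactly when $F$ is. Lemma 1 with $X=F$, $U=-BG$ and $p=j+1$ shows that $T$ is invertible and that $F'^{\,j+1}=TF^{j+1}$.

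Put $v=u+Kx$ and $\xi=F^{j+1}x$, so that $F^jx^+=\xi+Cv$. Completing the square gives

$$
\|v\|_H^2+\|\xi+Cv\|_Y^2=\|v+G\xi\|_{H'}^2+\|\xi\|_{Y-YCG}^2 . \tag{5}
$$

Since $v+G\xi=u+K'x$ and $T\xi=F'^{\,j+1}x$, this is (4). Identity (5) holds for arbitrary vectors $v$ and $\xi$. Minimizing it over $v$ shows that $Y-YCG$ is positive semidefinite and has the same kernel as $Y$. This proves the claims about $Y'$.

For $\mathcal U_j$, we have $\bar H,H\succ0$ and $F=F'+BEF'^{\,j+1}$, with

$$
\det(I+BEF'^{\,j})=\det(I+EC')=\det(H'^{-1}\bar H)>0 .
$$

Again $F$ is invertible exactly when $F'$ is. Lemma 1 with $X=F'$, $U=BE$ and $p=j$ shows that $T'$ is invertible and that $F^j=T'F'^{\,j}$.

Put $v'=u+K'x$ and $\xi'=F'^{\,j}x^+=F'^{\,j+1}x+C'v'$. The right side of (4) equals

$$
\|v'\|_{H'}^2+\|\xi'-C'v'\|_{Y'}^2=\|v'-\bar H^{-1}C'^\top Y'\xi'\|_{\bar H}^2+\|\xi'\|_{\bar Y}^2 .
$$

Substituting for $\xi'$ gives

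$$
v'-\bar H^{-1}C'^\top Y'\xi'=\bar H^{-1}H'\big(v'-EF'^{\,j+1}x\big)=\bar H^{-1}H'(u+Kx).
$$

Together with $T'\xi'=F^jx^+$, this yields (4). As before, $\bar Y$ is positive semidefinite and has the same kernel as $Y'$.

Every matrix inverted in the two algorithms is nonsingular, so neither map has a pole. ∎

**Lemma 3.** *The maps $\mathcal T_j$ and $\mathcal U_j$ are inverse to each other.*

*Proof.* We first show that, among triples with an invertible closed-loop matrix, each side of (4) determines its triple.

On the right side, the terms containing $u$ determine $H'$ and $K'$. The remaining term then determines $Y'$, because $F'$ is invertible.

For the left side, fix $z$ and minimize over all $(x,u)$ with $Ax+Bu=z$. The second term equals $\|F^jz\|_Y^2$ on this set, and the first vanishes at $x=F^{-1}z$, $u=-Kx$. The left side therefore determines its second term, and hence also its first. The first term determines $H$ and $K$, after which the second determines $Y$.

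By Lemma 2, it follows that $\mathcal U_j\mathcal T_j$ and $\mathcal T_j\mathcal U_j$ fix every triple whose closed-loop matrix is invertible. Given any other triple, keep it fixed and replace $A$ by $A+\varepsilon I$. Its closed-loop matrix is invertible for all small $\varepsilon\ne0$. Both compositions are continuous in $A$, so letting $\varepsilon\to0$ finishes the proof. ∎

*Proof of Theorem 1.* By the Schur complement, $\Phi_0$ is a rational bijection from $\Theta$ to $\mathcal Z$ with a polynomial inverse, and it matches $\theta\succ0$ with $Y\succ0$. Lemmas 2 and 3 give the corresponding claims for $\Phi_N$. It remains to identify the first coordinate.

Write $\Phi_j(\theta)=(K_j,H_j,Y_j)$ and $F_j=A-BK_j$, and define

$$
\Delta_j(x)=\|F_j^{\,j}x\|_{Y_j}^2,\qquad \ell_j(x,u)=\|u+K_jx\|_{H_j}^2+\Delta_j(x),\qquad V_j=\sum_{i<j}\Delta_i .
$$

Then $\ell_0=\ell$, and (4) reads $\ell_{j+1}=\ell_j-\Delta_j(x)+\Delta_j(x^+)$. Summing these identities gives

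$$
\ell(x,u)+V_j(x^+)=\ell_j(x,u)+V_j(x). \tag{6}
$$

Minimizing over $u$ yields $V_{j+1}(x)=\min_u\{\ell(x,u)+V_j(x^+)\}$, with unique minimizer $u=-K_jx$. Since $V_0=0$, the function $V_j$ is the $j$-stage optimal value function. The first input of (1) minimizes $\ell(x,u)+V_N(x^+)$, so it equals $-K_Nx$. ∎

### B. Proof of Corollary 2

We first bound the weights along a path on which the controller is constant.

**Lemma 4.** *Let $\Phi_N(\theta_0)=(K,H,Y)$, and let $\theta_s=\Phi_N^{-1}(K,H,(1-s)Y)$ for $0\le s\le1$. Then $H=H_0$, $\theta_s\preceq\bar\theta_0$, and the input weight of $\theta_s$ is at least $R_0$.*

*Proof.* Comparing the terms quadratic in $u$ in (6), for $j=N$, gives $H=H_0$. Summing (6) along any $N$-step trajectory of the model gives

$$
\sum_{i<N}\ell_N(x_i,u_i)=\sum_{i<N}\ell(x_i,u_i)-V_N(x_0)+V_N(x_N)\ \ge\ V_N(x_N). \tag{7}
$$

Equality holds for the optimal trajectory from $x_0$, which ends at $x_N=F_0F_1\cdots F_{N-1}x_0$.

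Mark the quantities belonging to $\theta_s$ with a tilde. Suppose first that $A-BK$ is invertible. By Lemma 2, all $F_j$ are then invertible, so every $x$ is the endpoint of a trajectory that is optimal for $\theta_0$. Along that trajectory, (7) and $\tilde\ell_N\le\ell_N$ give

$$
\tilde V_N(x)\le\sum_{i<N}\tilde\ell_N(x_i,u_i)\le\sum_{i<N}\ell_N(x_i,u_i)=V_N(x).
$$

If $A-BK$ is singular, the inequality $\tilde V_N\le V_N$ follows by perturbing $A$ with both triples fixed, as in Lemma 3.

Hence $\tilde P\preceq P$, and the input weight of $\theta_s$ is $H-B^\top\tilde PB\succeq R_0$. Finally, (6) gives

$$
\tilde\ell\le\tilde\ell_N+\tilde V_N(x)\le\ell_N+V_N(x)=\ell+V_N(x^+),
$$

which says that $\theta_s\preceq\bar\theta_0$. ∎

*Proof of Corollary 2.* The path in Lemma 4 lies in $\Omega$ and has constant gain. Both algorithms fix triples with $Y=0$, so this path ends at the stage cost $\|u+Kx\|_{H_0}^2$.

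We continue by moving $K$ in this stage cost along the path of (F2). The MPC gain is then $K$, and $J$ does not increase. The cost of the first input alone gives

$$
\lambda_{\min}(R_*)\lambda_{\min}(\Sigma)\|K\|_F^2\le\mathcal J(K)\le c .
$$

The weights thus have trace at most $(1+\|K\|_F^2)\operatorname{tr}H_0\le\rho$ and input weight $H_0\succeq R_0$. They remain in $\Omega$.

The function $\min\{\mathcal J,2c\}$ is locally Lipschitz, because $\mathcal J$ is smooth near the compact set $\{\mathcal J\le2c\}$ and the minimum is constant outside it. Since $K_N$ is smooth on the compact convex set $\Omega$, the function $q$ is Lipschitz there.

Choose finitely many points along the path, including both ends, with consecutive distances at most $h$. Replace each by a nearest point of $D$. The resulting sequence starts at $\theta_0$, has steps of length at most $3h$, and satisfies $q\ge-J(\theta_0)-Lh$ throughout. Since $\epsilon+4Lh\le c-J(\theta_0)$, every step satisfies (2).

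The last point has $q\ge-J_*-Lh$, so (3) gives $q(\theta^g)\ge-J_*-Lh-\epsilon\ge-c$. The cap is therefore inactive at $\theta^g$, and the bound follows. ∎

### C. Proofs of Proposition 1 and Theorem 2

*Proof of Proposition 1.* For $P\succeq0$, define $\mathcal G(P)\succeq0$ by

$$
\|x\|_{\mathcal G(P)}^2=\min_u\big\{\|u\|_{R_*}^2+\|Ax+Bu\|_P^2\big\}.
$$

The map $\mathcal G$ is continuous and monotone, and $\mathcal G(\mu P)\preceq\mu\,\mathcal G(P)$ for $\mu\ge1$. The Riccati equation is $P_*=Q_*+\mathcal G(P_*)$. The value matrices of the weights $\operatorname{diag}(Q,R_*)$ satisfy $P_0=0$ and $P_{k+1}=Q+\mathcal G(P_k)$, and are nondecreasing in $k$.

Let $\mu(Q)$ be the smallest $\mu\ge1$ with $P_{N-1}(Q)\preceq\mu P_*$. The continuous map

$$
Q\ \longmapsto\ P_*-\mathcal G\big(P_{N-1}(Q)/\mu(Q)\big)
$$

sends the compact convex set $\{Q_*\preceq Q\preceq P_*\}$ into itself. By Brouwer's theorem, it has a fixed point $Q$.

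If $\mu=\mu(Q)>1$, then

$$
P_{N-1}\preceq P_N=Q+\mathcal G(P_{N-1})\preceq Q+\mu(P_*-Q)\prec\mu P_*,
$$

which contradicts the minimality of $\mu$. Hence $\mu=1$ and $P_N=P_*$, so the MPC gain is $K_*$. ∎

For Theorem 2, we use the plant and model

$$
z^+=az+u,\qquad w^+=\Lambda w,
$$

where $z$ is scalar, $a>1$, and $\Lambda$ is stable and invertible. The tracking error is $e=z-\mathbf 1^\top w$, and the true stage cost is $e^2+\eta(\|w\|^2+u^2)$ with $\eta>0$. The initial values $e_0$ and $w_0$ are centered and uncorrelated, with covariances $1$ and $\sigma^2I$. Assumption 1 holds.

A linear feedback gives $z^+=\phi z+fw$, and hence

$$
e^+=\phi e+gw,\qquad g=f-\mathbf 1^\top(\Lambda-\phi I).
$$

Considering separately the contribution of $e_0$ and the error at time one, we obtain

$$
\mathcal J\ge\sum_{t\ge0}\phi^{2t},\qquad \mathcal J\ge\sigma^2\|g\|^2 . \tag{8}
$$

If $g=0$ and $|\phi|<1$, then $\mathcal J\to(1-\phi^2)^{-1}$ as $\eta\to0$ with all other quantities fixed. Taking $\phi=0$ shows that $J_*\le2$ for small $\eta$.

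Now let $\theta\in\Theta_0$, and put $s=Q_{zz}/R$ and $b=Q_{zw}/R$. Every $s>0$ and every row vector $b$ occur, because $Q_{ww}$ can be taken large. After scaling to $R=1$, write the terms of $V_k$ that contain $z$ as $(y_k-1)z^2+2z\,b_kw$. Dynamic programming gives $y_0=1$, $b_0=0$ and

$$
y_{k+1}+\frac{a^2}{y_k}=1+s+a^2,\qquad b_{k+1}=b+\frac{a}{y_k}\,b_k\Lambda . \tag{9}
$$

The MPC closed loop is therefore

$$
\phi=\frac a{y_N},\qquad f=-\frac{b\,M_s(\Lambda)\Lambda}{y_N}, \tag{10}
$$

where

$$
M_s(\lambda)=\sum_{k=0}^{N-1}\alpha_k\lambda^k,\qquad \alpha_k=\prod_{i=1}^k\frac a{y_{N-i}} .
$$

By (9), $y_k$ is nondecreasing in $k$. For $k\ge1$, it increases strictly from $1$ to $\infty$ as $s$ goes from $0$ to $\infty$. Define $s_-<s_+$ by $y_N(s_-)=a$ and $y_N(s_+)=a^2$.

**Lemma 5.** *At $s=s_+$, we have $y_ky_{N-k}=a^2$ and $\alpha_k=\alpha_{N-1-k}$. If $N\ge2$ and $0<s<s_+$, then $M_s$ has a root with $0<|\lambda|<1$, and this root is not a positive real number.*

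*Proof.* The sequence $a^2/y_{N-k}$ satisfies the first recursion in (9). At $s_+$ it starts from $1$, so it equals $y_k$. It follows that $\alpha_{N-1}=1$ and

$$
\alpha_{N-1-k}=\prod_{i=1}^k\frac{y_i}a=\alpha_k .
$$

For $s<s_+$, the numbers $y_1,\dots,y_{N-1}$ are smaller, so $\alpha_{N-1}>1=\alpha_0$. The moduli of the roots have product $1/\alpha_{N-1}\in(0,1)$, which gives the required root. It is not a positive real number because all coefficients are positive. ∎

*Proof of Theorem 2.* Choose $a>1$ with $(1-a^{-2})^{-1}\ge2\Gamma$. For $s\le s_+$ we have $\phi\ge1/a$, so (8) gives

$$
J\ge2\Gamma\qquad\text{whenever }s\le s_+ . \tag{11}
$$

*Barriers.* Choose $s_-=\bar s_0<\bar s_1<\dots<\bar s_r<s_+$. For $1\le i\le r$, let $\lambda_i$ be a root of $M_{\bar s_i}$ given by Lemma 5. If $\lambda_i$ is real, set $\Lambda_i=\lambda_i$. Otherwise, let $\Lambda_i$ be a real $2\times2$ matrix with eigenvalues $\lambda_i$ and $\bar\lambda_i$. In both cases $M_{\bar s_i}(\Lambda_i)=0$. Set $\Lambda=\operatorname{diag}(\Lambda_1,\dots,\Lambda_r)$.

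When $s=\bar s_i$, the $i$-th block of $f$ vanishes for every $b$, by (10). The $i$-th block of $g$ is then $-\mathbf 1^\top(\Lambda_i-\phi I)$. It is nonzero, because $\phi>0$ is not an eigenvalue of $\Lambda_i$. By (8), there is a $\kappa>0$, independent of $\sigma$ and $\eta$, such that

$$
J\ge\kappa\sigma^2\qquad\text{whenever }s\in\{\bar s_1,\dots,\bar s_r\}. \tag{12}
$$

*Seeds.* The function $\det M_s(\Lambda)$ is rational in $s$ and tends to $1$ as $s\to\infty$, so it has finitely many zeros. For each $i$, pick $s_i\in(\bar s_{i-1},\bar s_i)$ where it is nonzero. The corresponding pole $\phi_i$ lies in $(0,1)$. By (10), we can choose $b$ so that $g=0$, which defines a seed $\theta_i\in\Theta_0$.

*Constants.* Set $c=\Gamma\big(1+\max_i(1-\phi_i^2)^{-1}\big)$. Choose $\sigma$ with $\kappa\sigma^2>c$. Then choose $\eta$ so small that $J_*\le2$ and $J(\theta_i)\le c/\Gamma$ for all $i$.

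By (12), the continuous function $s$ never takes the values $\bar s_1,\dots,\bar s_r$ on the safe set. The seeds therefore lie in distinct components, on all of which $s<s_+$. By (11), $J\ge2\Gamma\ge\Gamma J_*$ on these components. They are traps by Proposition 1.

*All even horizons.* Fix

$$
y\in(a,\ 1+a^2-a),\qquad \mu\in\Big(\frac a{1+a^2-y},\ 1\Big),\qquad \Lambda=-\mu .
$$

Both intervals are nonempty. For even $N$, choose $s_1\in(s_-,s_+)$ with $y_N(s_1)=y$. By (9), $a^2/y_{N-1}\ge1+a^2-y$ at $s_1$, so $\mu a/y_k>1$ for all $k\le N-1$. The terms $\alpha_k\mu^k$ are thus strictly increasing. Since there is an even number of them, $M_{s_1}(-\mu)<0$.

At $s_+$, Lemma 5 gives $y_{N/2}=a$, so $\alpha_k$ is nonincreasing for $k\le N/2$. The symmetry of the coefficients gives

$$
M_{s_+}(-\mu)=\sum_{k=0}^{N/2-1}(-1)^k\alpha_k\big(\mu^k-\mu^{N-1-k}\big)>0,
$$

as this is an alternating sum of positive, strictly decreasing terms.

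Hence $M_{\bar s_1}(-\mu)=0$ for some $\bar s_1\in(s_1,s_+)$. There $g=\mu+\phi$, so (12) holds with $\kappa=\mu^2$. The seed at $s_1$ with $g=0$ has $\phi=a/y$, and so its closed loop does not depend on $N$. The same $c$, $\sigma$ and $\eta$ therefore work for every even $N$. ∎

### D. Proof of Theorem 3

Corollary 1 settles $\Theta_+$ with finite $N$. Theorem 2 settles $\Theta_0$ with $2\le N<\infty$. For the remaining entries marked "never", we use a standard exchange argument.

**Lemma 6.** *Let $\varphi$ and $\psi$ be real-valued functions. If $v_0$ minimizes $\varphi$ and $v_t$ minimizes $(1-t)\varphi+t\psi$ for some $0<t\le1$, then $\psi(v_t)\le\psi(v_0)$.*

*Proof.* We have $t\big(\psi(v_t)-\psi(v_0)\big)\le(1-t)\big(\varphi(v_0)-\varphi(v_t)\big)\le0$. ∎

*Exact model, $N=\infty$.* For a fixed stabilizing gain, the expected infinite-horizon cost is linear in the stage cost. Let $\theta_*=\operatorname{diag}(Q_*,R_*)$. Lemma 6, applied on the set of stabilizing gains, gives $J((1-t)\theta+t\theta_*)\le J(\theta)$. Every nonempty safe set in $\Theta_+$ or $\Theta_0$ is thus star-shaped about $\theta_*$.

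*Exact model, $N=1$, $S=0$.* The MPC input minimizes $\|u\|_R^2+\|Ax+Bu\|_Q^2$, which is linear in $\theta$. Let $\theta$ be safe, with gain $K$ and true cost matrix $P_K$, so that $J(\theta)=\operatorname{tr}(P_K\Sigma)$. Set $\theta^+=\operatorname{diag}(P_K,R_*)$, and let $\tilde K$ be the gain at any point of the segment from $\theta$ to $\theta^+$. Applying Lemma 6 for each $x$ gives

$$
Q_*+\tilde K^\top R_*\tilde K+(A-B\tilde K)^\top P_K(A-B\tilde K)\preceq P_K .
$$

Hence $\tilde K$ is stabilizing and $P_{\tilde K}\preceq P_K$, so the segment is safe.

Iterating $\theta\mapsto\theta^+$ is policy iteration, whose cost matrices converge to $P_*$ from any stabilizing gain [21]. The resulting segments, together with their limit, form a safe path to $\operatorname{diag}(P_*,R_*)$. Since this endpoint does not depend on $\theta$, the safe set is path connected.

*Wrong model.* A single example covers the remaining entries marked "possible". Take a three-state, single-input plant in companion form, such that the gain $K=(k_1,k_2,k_3)$ gives the characteristic polynomial

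$$
\lambda^3+(2+k_3)\lambda^2+\big(\tfrac43+k_2\big)\lambda+\big(\tfrac8{27}+k_1\big).
$$

The gains $0$ and $\bar K=(-\tfrac{16}{27},0,-4)$ give $(\lambda+\tfrac23)^3$ and $(\lambda-\tfrac23)^3$, so both are stabilizing. Let $\Sigma=I$, $R_*=1$ and $Q_*=\eta I$. As the model, take $B=(0,3,0)^\top$ and $A=2B\bar K$, so that $AB=0$ and $A^2=0$.

For $\theta\in\Theta_0$ and $1\le N\le\infty$, the identity $AB=0$ implies that the value matrix satisfies $B^\top PB=B^\top QB$. Therefore

$$
K_N(\theta)=2t\bar K,\qquad t=\frac{B^\top QB}{R+B^\top QB},
$$

and $t$ takes every value in $(0,1)$. For $\theta\in\Theta_+$ and $N=\infty$, the gain stabilizes the model. The matrix $A-BK=B(2\bar K-K)$ has the eigenvalue $-3k_2$, so $|k_2|<\tfrac13$.

In both cases, every attainable gain satisfies $\tfrac43+k_2>1$. If such a gain has $k_1=-\tfrac8{27}$, then one closed-loop pole of the plant is zero and the other two have product greater than one. Thus $J=\infty$.

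Take a seed with $t=\tfrac12$, whose gain is $\bar K$, and any finite threshold at least equal to its cost. The gain depends continuously on the weights, so $k_1<-\tfrac8{27}$ throughout the seed's component. Hence $J\ge\|K\|^2>(8/27)^2$ on that component. On the other hand, $J\to\mathcal J(0)$ as $t\to0$, and $\mathcal J(0)$ is proportional to $\eta$. For small $\eta$, the component is a trap. ∎
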